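\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm, stmaryrd, enumerate, parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Alternating group actions in finite state space: universality and undecidability of scan tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating the Gibbs kernels of several group actions can produce an exact sample in finitely many steps. For two actions, one singular value of an overlap matrix decides whether this happens and gives the best convergence rate. We prove that no effective criterion exists for three actions, even for the ordinary Gibbs sampler on three pairwise independent variables. From any finite family of real matrices we construct such a target. It has an exact scan if and only if some product of the matrices vanishes, and its best rate over all scans is a multiple of a weighted lower spectral radius of the family. Hence, on one fixed finite state space, the existence of an exact scan is undecidable and the optimal rate is uncomputable. By contrast, repeating a systematic sweep is exact only for independent variables. We also show that the best error for a given number of updates is NP-hard to approximate within any factor, that an aperiodic scan can beat every periodic scan, and that convergence can be faster than geometric without being exact. Finally, it is undecidable whether the random-scan sampler for $N$ independent replicas of a target has mixing time bounded in $N$.
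\end{abstract}

\tableofcontents

\section{Introduction}
Many Markov chain Monte Carlo algorithms are assembled from a few conditional resampling steps, whose order is left to the user. In the group-averaging framework of \citet{CW25} and \citet{CLW25}, each step is the Gibbs kernel $G_i$ of a group action, which redraws the state from the target $\pi$ restricted to the current orbit. \citet{CLW25} express the convergence rate of two alternating kernels through the overlap matrix of the two orbit partitions. They also give structured targets for which a finite product of Gibbs kernels equals $\Pi$, the matrix whose rows all equal $\pi$. Their results raise two questions about a given collection of group actions. When does some finite sequence of updates, or \emph{scan}, sample exactly? Failing that, which scan converges fastest?

This paper shows that three group actions already make these questions as hard as the corresponding questions for products of arbitrary matrices. In particular, no algorithm answers them. The actions we use are the most familiar ones: each shifts one of three coordinates, so that $G_1,G_2,G_3$ are the updates of the ordinary Gibbs sampler.

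The Gibbs sampler is studied as a method of alternating projections by \citet{DKS10}. Most work on the order of updates compares the random scan with systematic scans, which repeat one permutation of the coordinates. \citet{QJ20} relate the two rates exactly for two variables. \citet{He16} show that the order can change the mixing time by a polynomial factor, while \citet{CLM23} and \citet{GM24} prove general comparisons of spectral gaps. \citet{MM17} select scans of a given length by optimising an upper bound on the error. Exactness in finite time is studied for pairwise averaging by \citet{Shi16}, and \citet{LC26} and \citet{CW26} tune the orbit partition itself. We know of no earlier undecidability result for the choice of scan.

Such results are classical for general matrices. \citet{Pat70} proved that one cannot decide whether a finite set of integer matrices has a vanishing product. \citet{TB97} deduced that the smallest growth rate of products is uncomputable, and \citet{EMG12} obtained an analogue of Paterson's theorem for generalised quantum measurements. These results transfer easily to unrestricted Markov kernels, by adding small multiples of the matrices to $\Pi$. Gibbs kernels are far more constrained. They are self-adjoint and idempotent, so any computation that a scan performs can also be run backwards, and all of them are determined by the single distribution $\pi$. The contrast between two and three projections is familiar in operator theory \citep{Dav55}, but there one may take linear combinations, whereas a scan only forms products.

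Our results fall into three parts. The first is a universality theorem (Theorem \ref{thm:main}). Given real matrices $A_0,\dots,A_{k-1}$, we construct a target on three pairwise independent variables that has an exact scan if and only if some product $A_v=A_{v_1}\cdots A_{v_s}$ is zero. Its optimal rate over all scans is
$$\rho_*=\eta\,\inf_v\|A_v\|^{2/\ell(v)},\qquad \ell(v)=\sum_{i=1}^s(2v_i+3),$$
for an explicit $\eta>0$. The second part draws the computational consequences: exact sampling is undecidable, $\rho_*$ is uncomputable, and tuning a scan of given length is NP-hard. The third part exhibits behaviour that cannot occur with two group actions. It includes dependent variables that can be sampled exactly, optimal scans that must be aperiodic, and three-variable samplers whose random scan mixes faster than every systematic scan by an unbounded factor.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:tame} treats two group actions and systematic scans, where exactness has a simple characterisation. Section \ref{sec:sim} simulates matrix products with three overlap matrices, and Section \ref{sec:real} realises any three overlap matrices inside a Gibbs sampler. Section \ref{sec:main} combines these steps. Section \ref{sec:tuning} gives the consequences for tuning and discusses their scope.

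\section{Preliminaries}\label{sec:prelim}
Write $\llbracket n\rrbracket=\{1,\dots,n\}$. Throughout, $\pi$ is a probability mass with full support on a finite set $\mathcal X$, and it is \emph{rational} if all its values are. Kernels act on $\ell^2(\pi)$. We denote the operator norm by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$ and the spectral radius by $r(\cdot)$.

\subsection{Gibbs orbit kernels and scans}
If a group acts on $\mathcal X$ with orbits $\mathcal O(x)$, its Gibbs kernel is
$$G(x,y)=\frac{\pi(y)}{\pi(\mathcal O(x))}\,\mathbf 1\{y\in\mathcal O(x)\}.$$
This is the orthogonal projection onto the functions that are constant on orbits. If $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$ and the $i$-th group shifts the $i$-th coordinate cyclically, then $G_i$ resamples $x_i$ given the other coordinates $x_{-i}$. We call $G_1,\dots,G_p$ the \emph{Gibbs sampler} of $\pi$.

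Given Gibbs kernels $G_1,\dots,G_p$, a \emph{scan} is a non-empty word $w=w_1\cdots w_t$ over $\llbracket p\rrbracket$. Its length is $|w|=t$ and its kernel is $G_w=G_{w_1}\cdots G_{w_t}$. It is \emph{exact} if $G_w=\Pi$, and \emph{reduced} if adjacent letters differ. Since $G_i^2=G_i$, every scan has the same kernel as a reduced one. Moreover,
\begin{equation}\label{eq:mult}
G_{ww'}-\Pi=(G_w-\Pi)(G_{w'}-\Pi),
\end{equation}
so an exact scan stays exact when letters are added at either end. The rate per update of the periodic scan $www\cdots$, and the \emph{optimal rate}, are
$$\rho(w):=r(G_w-\Pi)^{1/|w|},\qquad \rho_*:=\inf_w\rho(w).$$
Note that $\rho(w)=0$ if and only if some power of $w$ is exact.

\begin{lemma}\label{lem:rate}
\begin{enumerate}[(i)]
\item We have $\rho_*=\lim_{t\to\infty}\min_{|w|=t}\|G_w-\Pi\|^{1/t}$, and some infinite sequence $w_1w_2\cdots$ satisfies $\|G_{w_1\cdots w_t}-\Pi\|^{1/t}\to\rho_*$.
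\item Let $\pi$ be rational, and let $D$ be a common denominator of the entries of $\Pi,G_1,\dots,G_p$. If $w$ is not exact, then some entry of $G_w-\Pi$ has modulus at least $D^{-|w|}$. Hence $\rho_*=0$ if an exact scan exists, and $\rho_*\geq1/D$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:mult} and Fekete's lemma, the limit in (i) exists and equals $\inf_w\|G_w-\Pi\|^{1/|w|}$. This is $\rho_*$ by Gelfand's formula. For the infinite sequence, concatenate minimisers of lengths $1,2,3,\dots$. For (ii), the matrix $D^{|w|}(G_w-\Pi)$ has integer entries, and all norms on matrices of a fixed size are equivalent.
\end{proof}

\subsection{Overlap systems}
An \emph{overlap system} consists of non-zero Euclidean spaces $H_1,H_2,H_3$, with fixed orthonormal bases, and linear maps $K_{ij}:H_j\to H_i$ for $i\neq j$, such that $K_{ji}=K_{ij}^T$. For a reduced word $w$ over $\llbracket3\rrbracket$ we put
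$$K_w:=K_{w_1w_2}K_{w_2w_3}\cdots K_{w_{t-1}w_t},$$
with $K_w=I$ if $|w|=1$. The model is the case where $H_i$ is the mean-zero part of the range of $G_i$ and $K_{ij}$ is the restriction of $G_i$ to $H_j$. Then $K_{ij}$ is the overlap matrix of \citet{CLW25} with the constants removed, and $\|G_w-\Pi\|=\|K_w\|$.

\subsection{Products of matrices}
Let $\mathcal A=(A_0,\dots,A_{k-1})$ be a family of real $d\times d$ matrices. For a non-empty word $v=v_1\cdots v_s$ over $\{0,\dots,k-1\}$, let $A_v=A_{v_1}\cdots A_{v_s}$ and $\ell(v)=\sum_i(2v_i+3)$. The family is \emph{mortal} if $A_v=0$ for some $v$. Its weighted lower spectral radius is
$$\varrho(\mathcal A):=\inf_v\|A_v\|^{2/\ell(v)}=\inf_v r(A_v)^{2/\ell(v)}.$$
See \citet{Jun09} and \citet{BM15} for the unweighted quantity. We use the following form of Paterson's theorem.

\begin{theorem}[\citealp{BT97}]\label{thm:BT}
No algorithm decides whether a given pair of $48\times48$ integer matrices is mortal.
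\end{theorem}

\section{Exact sampling with two group actions or a systematic scan}\label{sec:tame}
For two Gibbs kernels, $K_w$ is an alternating product of $K_{12}$ and $K_{12}^T$. The singular value decomposition therefore gives
$$\|G_w-\Pi\|=\|G_1G_2-\Pi\|^{|w|-1}$$
for every reduced $w$ with $|w|\geq2$; compare \citet{KW88}. Alternation is thus optimal, and $\rho_*$ is the second singular value of the overlap matrix, counted with multiplicity. An exact scan exists if and only if $G_1G_2=\Pi$.

Systematic scans of the Gibbs sampler are just as rigid, for any number of variables. Let $X\sim\pi$, let $H$ denote Shannon entropy, and let
$$\mathcal D(\pi):=H(X)-\sum_{i=1}^pH(X_i\mid X_{-i})$$
be the dual total correlation of \citet{Han78}.

\begin{prop}\label{prop:systematic}
Let $w$ be a scan of the Gibbs sampler that contains each letter exactly once. Then
$$r(G_w-\Pi)\geq\frac{e^{\mathcal D(\pi)}-1}{|\mathcal X|}.$$
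In particular, some power of $w$ is exact if and only if $X_1,\dots,X_p$ are independent.
\end{prop}

\begin{proof}
The sweep returns to its starting point only if no update changes the state, so $G_w(x,x)=\prod_i\pi(x_i\mid x_{-i})$. By Jensen's inequality,
$$\tr G_w=\sum_x\pi(x)\,\frac{\prod_i\pi(x_i\mid x_{-i})}{\pi(x)}\geq e^{\mathcal D(\pi)}.$$
The bound follows because $\tr\Pi=1$. The chain rule, started with $X_i$, gives $\mathcal D(\pi)\geq H(X_i)-H(X_i\mid X_{-i})\geq0$ for every $i$. Hence $r(G_w-\Pi)=0$ forces each $X_i$ to be independent of $X_{-i}$. Conversely, one sweep is exact for a product distribution.
\end{proof}

\section{Simulating matrix products with three overlap matrices}\label{sec:sim}
Fix a family $\mathcal A$ as above. We build an overlap system in which the number of alternations between the letters $1$ and $2$ selects a matrix of $\mathcal A$. A scan is free to alternate too often or to change direction, and we must prevent this from causing any cancellation. We do so by working inside a cone.

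\subsection{A cone of linear maps}
Let $\mathcal K=\mathbb R^{d\times d}$, with the Frobenius inner product. For $A\in\mathcal K$ define maps on $\mathcal K$ by
$$\Phi_A(X):=AXA^T,\qquad \Delta(X):=\tr(X)I_d.$$
The passage from $A$ to $\Phi_A$ is the semidefinite lifting used by \citet{BN05}. Let $\mathcal C$ be the convex cone of finite sums of maps $\Phi_A$, and write $\Phi\succeq\Phi'$ if $\Phi-\Phi'\in\mathcal C$. We have $\Phi_A\Phi_B=\Phi_{AB}$ and $\Phi_A^T=\Phi_{A^T}$. Hence $\mathcal C$ is closed under products and transposes, and inequalities between elements of $\mathcal C$ may be multiplied.

The sum of $\Phi_B$ over an orthonormal basis $(B)$ of $\mathcal K$ does not depend on the basis, and for the standard basis it equals $\Delta$. Choosing a basis that contains a multiple of $A$ gives
\begin{equation}\label{eq:dominate}
\Delta\in\mathcal C,\qquad \|A\|_F^2\,\Delta\succeq\Phi_A.
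\end{equation}
The functional $|\Phi|:=\langle I_d,\Phi(I_d)\rangle$ is monotone for $\succeq$, and
\begin{equation}\label{eq:size}
|\Phi|\leq d\|\Phi\|,\qquad |\Phi_A|=\|A\|_F^2\geq\|A\|^2=\|\Phi_A\|,\qquad |\Phi\Delta\Phi'|=|\Phi|\,|\Phi'|.
\end{equation}

\subsection{Construction of the overlap system}
Let $\sigma=\sum_i\|A_i\|_F^2$ and let $b$ be the least integer larger than $1+\sigma$. Then $b\geq2$ and $b>\|A_0\|^{2/3}\geq\varrho(\mathcal A)$. Put $z_j=b^{2j+1}$ for $j\geq0$, and define
$$g(z)=\prod_{i=0}^{k-1}(z-z_i),\qquad g_i(z)=\frac{g(z)}{(z-z_i)g'(z_i)},\qquad F(z)=\sum_{i=0}^{k-1}g_i(z)\Phi_{A_i}+4b^2d\,g(z)\Delta.$$

\begin{lemma}\label{lem:F}
We have $F(z_j)=\Phi_{A_j}$ for $j<k$, and $F(z_j)\succeq b^{2j+3}\Delta$ for $j\geq k$.
\end{lemma}

\begin{proof}
The first claim is Lagrange interpolation. For $j\geq k$, the number $(z_j-z_i)g'(z_i)$ is a non-zero integer, so $|g_i(z_j)|\leq g(z_j)$. By \eqref{eq:dominate}, $F(z_j)\succeq(4b^2d-\sigma)g(z_j)\Delta$. Finally, $4b^2d-\sigma\geq2b^2$ and $g(z_j)\geq z_j-z_0\geq z_j/2$.
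\end{proof}

Expand each $g_i$ and $g$ into monomials, keeping any with zero coefficient. This writes
$$F(z)=\sum_{\nu\in\mathcal I}z^{l_\nu}P_\nu Q_\nu^T,\qquad |\mathcal I|=k^2+k+1,$$
with the following choice of factors. For the leading term $4b^2d\,z^k\Delta$ we take $P_\nu=Q_\nu=2b\Delta$, using $\Delta^2=d\Delta$. For every other term, $Q_\nu=I$ and $P_\nu$ is a real multiple of $\Delta$ or of some $\Phi_{A_i}$. All the maps $P_\nu P_\nu^T$ and $Q_\nu Q_\nu^T$ lie in $\mathcal C$. Keeping only the leading term, we obtain for all $j\geq0$
\begin{equation}\label{eq:returns}
F_j^P:=\sum_\nu b^{2jl_\nu}P_\nu P_\nu^T\succeq b^{2j+2}\Delta,\qquad F_j^Q:=\sum_\nu b^{2jl_\nu}Q_\nu Q_\nu^T\succeq b^{2j+2}\Delta.
\end{equation}

Let $H_1=H_2=\mathcal K^{\mathcal I}$ and $H_3=\mathcal K\oplus\mathbb R\oplus\mathbb R$, with their standard bases. Define $L,R:\mathcal K\to H_3$ by $LX=(X,2\tr X,0)$ and $RX=(X,0,2\tr X)$, so that
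\begin{equation}\label{eq:LR}
R^TL=L^TR=I,\qquad L^TL=R^TR=I+4\Delta.
\end{equation}
The overlap system of $\mathcal A$ is given by
\begin{equation}\label{eq:system}
K_{12}(X_\nu)=(b^{l_\nu}X_\nu),\qquad K_{31}(X_\nu)=L\sum_\nu P_\nu X_\nu,\qquad K_{32}(X_\nu)=R\sum_\nu Q_\nu X_\nu,
\end{equation}
together with the transposes of these maps.

\subsection{Comparison of scans and matrix products}
A reduced word that begins and ends with $3$ splits into \emph{excursions}, each leading from one letter $3$ to the next. The \emph{duration} of an excursion is its length minus one. By \eqref{eq:system}, the possible excursions, indexed by $j\geq0$, are as follows.
$$
\begin{array}{lll}
\text{excursion }w & \text{duration} & K_w\\[2pt]\hline
3(12)^{j+1}3 & 2j+3 & L\,F(z_j)\,R^T\\
3(21)^{j+1}3 & 2j+3 & R\,F(z_j)^T\,L^T\\
3(12)^j13 & 2j+2 & L\,F_j^P\,L^T\\
3(21)^j23 & 2j+2 & R\,F_j^Q\,R^T
\end{array}
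$$
For $j<k$, we call the excursion in the first row \emph{forward of type $j$}, and the one in the second row \emph{backward of type $j$}. All other excursions are \emph{irregular}. A \emph{reversal} is a pair of adjacent excursions of which one is forward and the other is backward. A \emph{run} is a maximal string of consecutive excursions that are all forward or all backward. The \emph{word of a run} is its list of types, read from left to right for a forward run and from right to left for a backward run.

\begin{prop}\label{prop:sim}
The overlap system \eqref{eq:system} has the following properties.
\begin{enumerate}[(i)]
\item Let $w(v)$ be the scan consisting of a single forward run with word $v$. Then $|w(v)|=\ell(v)+1$ and $\|K_{w(v)}\|\leq(1+4d)\|A_v\|^2$.
\item Let $w$ be a reduced word that begins and ends with $3$. Let $t_0$ be the total duration of its irregular excursions, $t_1$ its number of reversals, and $v^1,\dots,v^s$ the words of its runs. Then $t_0+\sum_i\ell(v^i)=|w|-1$, and
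\begin{equation}\label{eq:lower}
d\,\|K_w\|\geq b^{t_0}\,4^{t_1}\prod_{i=1}^s\|A_{v^i}\|^2.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
The statements about lengths are immediate from the table. By \eqref{eq:LR}, $K_{w(v)}=L\Phi_{A_v}R^T$ and $\|L\|^2=\|R\|^2=1+4d$, which proves (i).

For (ii) we may assume $|w|>1$. Multiplying the entries of the table gives $K_w=J\Theta J'^T$, where $J,J'\in\{L,R\}$ and
$$\Theta=\Theta_1N_1\Theta_2\cdots N_{q-1}\Theta_q.$$
Here $\Theta_i\in\mathcal C$ is the middle factor of the $i$-th excursion. By \eqref{eq:LR}, each $N_i$ is $I$ or $I+4\Delta$, and it is $I+4\Delta$ at every reversal. Since $\Theta$ is a block of $K_w$, we have $d\|K_w\|\geq d\|\Theta\|\geq|\Theta|$.

We now bound the factors from below in the cone order. Replace $N_i$ by $4\Delta$ at each reversal and by $I$ elsewhere. For an irregular excursion of duration $t$, replace $\Theta_i$ by $b^t\Delta$, as Lemma \ref{lem:F} and \eqref{eq:returns} allow. Two successive runs are separated by a reversal or by an irregular excursion. Therefore
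$$\Theta\succeq b^{t_0}4^{t_1}\,\Psi_0\Delta\Psi_1\Delta\cdots\Delta\Psi_{q'},$$
where each $\Psi_j$ is either the identity or the product of the middle factors of one whole run. A forward run with word $v$ contributes $\Phi_{A_v}$, and a backward run with word $v$ contributes $\Phi_{A_v^T}$. As $|I|=d\geq1$, the bound \eqref{eq:lower} follows from \eqref{eq:size}.
\end{proof}

\section{Realising overlap matrices by a three-variable Gibbs sampler}\label{sec:real}
We now place an arbitrary overlap system on an invariant subspace of a Gibbs sampler, in such a way that one fixed scan is exact on the orthogonal complement.

Let $Y=Y_1\times Y_2\times Y_3$ be a finite set with the uniform distribution, and let $E_i$ be the average over $y_i$. We identify a function $\psi:Y\to\mathbb R$ with its multiplication operator on $\ell^2(Y)$. For $a\in\mathbb Z_3^3$, let $\psi^a_{ij}=\psi$ if $a_i\neq a_j$ and $\psi_{ij}^a=1$ otherwise. For a reduced word $w$, define
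$$T_w^a(\psi):=E_{w_1}\,\psi^a_{w_1w_2}\,E_{w_2}\cdots\psi^a_{w_{t-1}w_t}\,E_{w_t}.$$
This operator depends on $a$ only through which entries agree. We write $T_w(\psi)$ when the three entries are distinct, and $T^{(i)}_w(\psi)$ when the two entries other than $a_i$ agree and differ from $a_i$. If $\psi'$ is a function on $Y'$, we regard $\psi\otimes\psi'$ as a function on $\prod_i(Y_i\times Y_i')$. Then
\begin{equation}\label{eq:tensor}
T_w^a(\psi\otimes\psi')=T_w^a(\psi)\otimes T_w^a(\psi').
\end{equation}

\subsection{Encoding the overlap matrices}
Let an overlap system be given. Its \emph{support graph} has the basis vectors of $H_1,H_2,H_3$ as vertices, and an edge for each non-zero entry of a map $K_{ij}$. Tensoring every $K_{ij}$ with $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ preserves all the norms $\|K_w\|$ and makes this graph bipartite. We do so, and hence assume that the support graph has no triangle.

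Let $Z=\mathbb F_2^\kappa$, where $\kappa$ is least with $2^{\kappa-1}\geq\max_i\dim H_i$, and write $\chi_\alpha(z)=(-1)^{\alpha\cdot z}$. Label the basis of $H_i$ by a set $V_i\subseteq Z$ of vectors whose first bit is $1$. We use additive secret sharing. Take $Y_j=Z^2$, with coordinates $y_j=(y_{ij})_{i\neq j}$, and put $z_i=\sum_{j\neq i}y_{ij}$. Thus $z_i$ is split into two shares, held by the two variables other than $y_i$. Define
\begin{equation}\label{eq:psi0}
\psi_0(y):=\sum_{i<j}\ \sum_{\alpha\in V_i,\,\beta\in V_j}K_{ij}(\alpha,\beta)\,\chi_\alpha(z_i)\,\chi_\beta(z_j).
\end{equation}
An element $\gamma\in Z^3$ acts on $Y$ by adding $\gamma_i$ to both shares of $z_i$. This action commutes with $\psi_0$ and with each $E_j$. We say that a function has \emph{charge} $c\in Z^3$ if every $\gamma$ multiplies it by $\prod_i\chi_{c_i}(\gamma_i)$.

\begin{lemma}\label{lem:share}
On functions of charge $0$, the operator $T_w(\psi_0)$ has norm $\|K_w\|$ for every reduced $w$. On functions of non-zero charge, $T_{u_0}(\psi_0)=0$ for $u_0=(321)^5$.
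\end{lemma}

\begin{proof}
The functions of charge $0$ are the functions of $(z_1,z_2,z_3)$, and on them $E_j$ is conditional expectation given $z_j$. Each character in \eqref{eq:psi0} has mean zero. Hence, for $i\neq j$,
$$E_i\big(\psi_0\,\chi_\beta(z_j)\big)=\sum_{\alpha\in V_i}K_{ij}(\alpha,\beta)\,\chi_\alpha(z_i)$$
if $\beta\in V_j$, and the left side is zero for all other $\beta$. This proves the first claim.

For the second, read indices modulo $3$. The characters $\prod_{i\neq j}\chi_{\mu_{ij}}(y_{ij})$ form a basis of $\ell^2(Y)$, and such a character has charge $c_i=\mu_{i,i+1}+\mu_{i,i+2}$. The operator $E_j$ fixes it if $\mu_{ij}=0$ for both $i\neq j$, and annihilates it otherwise. Each non-zero term of \eqref{eq:psi0} is a multiple of $\prod_i\chi_{\tau_i}(z_i)$, where exactly one entry of $\tau$ is zero and the other two form an edge of the support graph. Multiplication by this term adds $\tau_i$ to both $\mu_{i,i+1}$ and $\mu_{i,i+2}$.

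The operator $T_{u_0}(\psi_0)$ applies $E_t$ at times $t=1,\dots,15$. Suppose it does not annihilate some character of charge $c\neq0$. Then there are terms $\tau^1,\dots,\tau^{14}$, with $\tau^t$ applied between times $t$ and $t+1$, along which the character survives. The entry $\mu_{i,i+1}$ must equal $0$ at times $t\equiv i+1$ and $c_i$ at times $t\equiv i+2$. Therefore
$$\tau_i^t=c_i,\qquad\tau_i^{t+1}+\tau_i^{t+2}=c_i\qquad\text{for } t\equiv i+1,\ t\leq12.$$
Every non-zero entry of a term has first bit $1$. So for these $t$,
\begin{equation}\label{eq:blocks}
(\tau_i^t,\tau_i^{t+1},\tau_i^{t+2})=
\begin{cases}
(c_i,0,c_i)\ \text{or}\ (c_i,c_i,0),&\text{if }c_i\neq0,\\
(0,\alpha,\alpha)\ \text{for some }\alpha,&\text{if }c_i=0.
\end{cases}
\end{equation}

Suppose first that $c_1,c_2,c_3$ are all non-zero. Among $\tau^3,\dots,\tau^{12}$, the $i$-th entry is then always $0$ or $c_i$, and it is $0$ at least once. Hence the terms $(0,c_2,c_3)$, $(c_1,0,c_3)$ and $(c_1,c_2,0)$ all occur, and they form a triangle.

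Otherwise there is an $i$ with $c_i=0$ and $c_{i+1}\neq0$. Choose $t\in\{7,8,9\}$ with $t\equiv i+1$, and rename the indices cyclically so that $i=3$. By \eqref{eq:blocks}, $\tau_3^t=0$, so $\tau_1^t$ and $\tau_2^t$ are non-zero. It follows that $(\tau_1^{t-2},\tau_1^{t-1},\tau_1^t)=(c_1,0,c_1)$. Since $\tau_1^{t-1}=0$, both $\tau_2^{t-1}=c_2$ and $\alpha:=\tau_3^{t-1}$ are non-zero. Two more uses of \eqref{eq:blocks} give $\tau_2^t=c_2$ and $\tau_3^{t-2}=\alpha$. Thus
$$\tau^{t-2}=(c_1,0,\alpha),\qquad\tau^{t-1}=(0,c_2,\alpha),\qquad\tau^t=(c_1,c_2,0),$$
which is again a triangle. Both cases contradict our assumption on the support graph.
\end{proof}

\subsection{A factor that produces cancellation}
The operators $T_w^{(i)}$ will govern functions of a single variable. By Proposition \ref{prop:systematic}, cyclic scans cannot be enough to reach stationarity. The next lemma removes these operators by cancellation along a non-cyclic scan, without changing the norms of the operators $T_w$.

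\begin{lemma}\label{lem:gadget}
There are an integer $m$, functions $\psi_1,\psi_2,\psi_3:\llbracket m\rrbracket^3\to\mathbb Q$ and reduced words $u_1,u_2,u_3$ such that, for each $i\in\llbracket3\rrbracket$,
$$T^{(i)}_{u_i}(\psi_i)=0\qquad\text{and}\qquad\|T_w(\psi_i)\|=1\ \text{ for every reduced }w.$$
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $i=1$. Call $e=(y_2,y_3)$ a \emph{cell}, with row $y_2$ and column $y_3$. We shall assign to each cell a vector $\xi(e)\in\mathbb Z^2\subset\mathbb R^m$, and let $\psi_1(y_1,e)=\frac m4\,\xi(e)_{y_1}$.

View functions on $\llbracket m\rrbracket^3$ as $\mathbb R^m$-valued functions of $e$. Up to a positive constant, $\psi_1E_1\psi_1$ is then multiplication by the matrix $\Xi(e)=\xi(e)\xi(e)^T$. For $u_1=23\,(12)^q\,1\,(31)^q\,23$, the operator $T^{(1)}_{u_1}(\psi_1)$ is thus a multiple of
$$E_2E_3\,(\Xi E_2)^q\,\Xi\,(E_3\Xi)^q\,E_2E_3.$$
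Let $\Sigma_{\rm col}(e)$ and $\Sigma_{\rm row}(e)$ be the sums of $\Xi$ over the column and the row of $e$. If $f$ does not depend on $e$, then $(E_2\Xi)^qf=m^{-q}\Sigma_{\rm col}^qf$ and $(E_3\Xi)^qf=m^{-q}\Sigma_{\rm row}^qf$. So the displayed operator vanishes as soon as
$$W:=\sum_e\Sigma_{\rm col}(e)^q\,\Xi(e)\,\Sigma_{\rm row}(e)^q=0.$$
We build $\xi$ from \emph{components} that occupy disjoint sets of rows and disjoint sets of columns, so that their contributions to $W$ add.

A \emph{hook} consists of a cell with $\xi=\xi_0:=(1,0)$, a cell in the same column with $\xi=\xi_+:=(1,2)$, and a cell in the same row as the first with $\xi=(1,-2)$. With $B=\left(\begin{smallmatrix}2&2\\2&4\end{smallmatrix}\right)$ and $S=\diag(1,-1)$, its contribution to $\tr W$ is the integer
$$\langle SB^q\xi_0,B^q\xi_0\rangle+2\cdot5^q\langle\xi_+,B^q\xi_+\rangle.$$
The top eigenvalue of $B$ is $\lambda=3+\sqrt5>5$, with eigenvector $(1,\varphi)$, where $\varphi=(1+\sqrt5)/2>1$. The first term is therefore asymptotic to a negative multiple of $\lambda^{2q}$, while the second is $O(5^q\lambda^q)$. Fix $q$ for which the sum equals $-N_0<0$.

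A \emph{point} is a single cell with $\xi=(4,0)$. It contributes $4^{4q+2}$ to $\tr W$. So $4^{4q+2}$ hooks and $N_0$ points together contribute a $2\times2$ matrix $W_0$ of trace zero. For each of the eight signed $2\times2$ permutation matrices $O$, take a copy of this collection with $\xi$ replaced by $O\xi$. Choose $m$ large enough to hold all these components, and put $\xi=0$ elsewhere. Then
$$W=\sum_OOW_0O^T=4\tr(W_0)I_2=0.$$

It remains to compute $\|T_w(\psi_1)\|$. The normalised indicators of the lines in direction $i$ form an orthonormal basis of the range of $E_i$. For $i\neq j$, the entry of $E_i\psi_1E_j$ between two lines is $\frac14\xi(e)_{y_1}$ if they meet at $(y_1,e)$, and zero if they do not meet. No line meets the supports of two components, so this matrix is block diagonal. A hook gives a block of Frobenius norm $\sqrt{11}/4<1$. A point gives a $1\times1$ block equal to $\pm1$, for every pair $i\neq j$. Hence every product $T_w(\psi_1)$ has norm exactly $1$.
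\end{proof}

\subsection{Construction of the target}
Let $u$ be the concatenation $123\,u_0u_1u_2u_3$. This scan and the integer $m$ do not depend on the overlap system.

\begin{prop}\label{prop:real}
For every overlap system and every $\delta\in(0,1)$, there are $\eta>0$ and a distribution $\pi$ on a cube $\llbracket M\rrbracket^3$ with the following properties. The two-dimensional marginals of $\pi$ are uniform, $|M^3\pi(x)-1|\leq\delta$ for all $x$, and the Gibbs sampler of $\pi$ satisfies
\begin{equation}\label{eq:sandwich}
\|G_{wu}-\Pi\|\ \leq\ \eta^{|w|-1}\|K_w\|\ \leq\ \|G_w-\Pi\|
\end{equation}
for every reduced word $w$. Here $M=3m^3|Z|^2=O(\max_i\dim H_i)^2$.
\end{prop}

\begin{proof}
Let $\psi=\psi_0\otimes\psi_1\otimes\psi_2\otimes\psi_3$, write $Y$ for its domain, and put $\eta=\delta/(1+2\max|\psi|)$. Let $\mathcal X_i=\mathbb Z_3\times Y_i$, with elements $(s_i,y_i)$. With $\zeta$ a primitive cube root of unity and $\mathbf 1=(1,1,1)$, define
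$$\pi(s,y):=\frac1{M^3}\Big(1+\eta\,\big(\zeta^{\mathbf 1\cdot s}+\zeta^{-\mathbf 1\cdot s}\big)\,\psi(y)\Big).$$
The inner bracket takes the values $2$ and $-1$, and it has mean zero in each $s_i$. This gives the first two properties. It also shows that $G_jf$ is the uniform average of $M^3\pi f$ over $(s_j,y_j)$.

We work in complex $\ell^2(\pi)$, which does not change the norms of real operators. Translations of $s$ by vectors with sum zero preserve $\pi$, and so does the action of $Z^3$ on the shares. These maps act coordinatewise, so they commute with each $G_j$. Their joint eigenspaces $\mathcal H_{a,c}$ are therefore orthogonal and invariant. Here $a$ ranges over $\mathbb Z_3^3$ modulo multiples of $\mathbf 1$, and $\mathcal H_{a,c}$ consists of the functions of charge $c$ whose frequencies in $s$ lie in $a+\mathbb Z_3\mathbf 1$.

Exactly one of these three frequencies has $i$-th entry zero. So the range of $G_i$ in $\mathcal H_{a,c}$ consists of the functions
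$$(U_if)(s,y)=\zeta^{(a-a_i\mathbf 1)\cdot s}f(y),$$
where $f$ has charge $c$ and $E_if=f$. The map $U_i$ is an isometry, because the marginal law of $x_{-i}$ is uniform. Now let $j\neq i$. Of the three terms of $M^3\pi\,U_if$, averaging over $s_j$ keeps only the one with frequency $a-a_j\mathbf 1$. Hence
$$G_jU_if=\begin{cases}U_jE_jf,&\text{if }a_i=a_j,\\ U_jE_j(\eta\psi f),&\text{if }a_i\neq a_j.\end{cases}$$
It follows that the norm of $G_w$ on $\mathcal H_{a,c}$ equals the norm of $T^a_w(\eta\psi)$ on functions of charge $c$. There are four cases.
\begin{enumerate}[(a)]
\item If the entries of $a$ are all equal, then $G_{123}$ maps $\mathcal H_{a,c}$ to constants, and so agrees with $\Pi$ there.
\item If exactly two entries are equal, and $a_i$ is the third, then $G_{u_i}=0$ on $\mathcal H_{a,c}$, by \eqref{eq:tensor} and Lemma \ref{lem:gadget}.
\item If the entries are distinct and $c\neq0$, then $G_{u_0}=0$ on $\mathcal H_{a,c}$, by \eqref{eq:tensor} and Lemma \ref{lem:share}.
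\item If the entries are distinct and $c=0$, then $G_w$ has norm $\eta^{|w|-1}\|K_w\|$ on $\mathcal H_{a,c}$, by \eqref{eq:tensor} and both lemmas.
\end{enumerate}
In cases (b)--(d) the space is orthogonal to the constants, so $\Pi$ vanishes on it. Case (d) gives the right inequality in \eqref{eq:sandwich}. The left one holds because $G_u=\Pi$ in cases (a)--(c), while $G_u$ is a contraction in case (d).
\end{proof}

\section{Universality and undecidability of exact sampling}\label{sec:main}
We can now prove the main result.

\begin{theorem}\label{thm:main}
For all $k,d\geq1$ there is an integer $M=O(k^4d^4)$ such that the following holds. Let $\mathcal A$ be a family of $k$ real $d\times d$ matrices, and let $\delta\in(0,1)$. Then there are $\eta>0$ and a distribution $\pi$ on $\llbracket M\rrbracket^3$, with uniform two-dimensional marginals and $|M^3\pi-1|\leq\delta$, whose Gibbs sampler has the following properties.
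\begin{enumerate}[(i)]
\item An exact scan exists if and only if $\mathcal A$ is mortal. If $A_v=0$, then there is an exact scan of length $\ell(v)+t_\star$, where $t_\star$ is an absolute constant.
\item The optimal rate is $\rho_*=\eta\,\varrho(\mathcal A)$.
\item If $\varrho(\mathcal A)>0$ and $\rho(w)=\rho_*$ for some scan $w$, then $r(A_v)^{2/\ell(v)}=\varrho(\mathcal A)$ for some $v$.
\end{enumerate}
If $\mathcal A$ and $\delta$ are rational, then so are $\eta$ and $\pi$, and they can be computed in polynomial time.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:real} to the overlap system \eqref{eq:system}, and write $\varrho=\varrho(\mathcal A)$. The dimensions of $H_1,H_2,H_3$ depend only on $k$ and $d$ and are $O(k^2d^2)$, which gives the claim on $M$. For rational input, the nodes $z_0,\dots,z_{k-1}$ and the coefficients of $F$ have polynomially many bits. The objects in Lemma \ref{lem:gadget} are fixed. So the table of $\pi$ can be computed in polynomial time.

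Proposition \ref{prop:sim}(i) and \eqref{eq:sandwich} give
\begin{equation}\label{eq:upper}
\|G_{w(v)u}-\Pi\|\leq(1+4d)\,\eta^{\ell(v)}\|A_v\|^2.
\end{equation}
Thus $w(v)u$ is exact when $A_v=0$, and we may take $t_\star=|u|+1$. Conversely, suppose that an exact scan exists. Add the letter $3$ at both ends and reduce. The resulting scan $w$ is exact, so $K_w=0$ by \eqref{eq:sandwich}. By \eqref{eq:lower}, one of the matrices $A_{v^i}$ is zero. This proves (i).

Applying \eqref{eq:upper} to high powers of $v$ gives $\rho_*\leq\eta\|A_v\|^{2/\ell(v)}$, and hence $\rho_*\leq\eta\varrho$. This proves (ii) when $\varrho=0$, so assume $\varrho>0$.

Since $G_{123}$ has positive entries, $\rho_*<1$. A scan that omits a letter has rate $1$ and can be ignored. Rotating a scan does not change its rate, and deleting one of two cyclically adjacent equal letters does not increase it. So it suffices to consider scans $w$ that begin with $3$ and for which every word $w^n3$ is reduced. Let $t=|w|$. By \eqref{eq:sandwich},
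$$\rho(w)\geq\eta\,\limsup_{n\to\infty}\|K_{w^n3}\|^{1/(nt)}.$$
Since $\|A_v\|^2\geq\varrho^{\ell(v)}$ for all $v$, the bound \eqref{eq:lower} gives
$$d\,\|K_{w^n3}\|\geq\varrho^{nt}\,(b/\varrho)^{t_0}\,4^{t_1}.$$
If $www\cdots$ contains an irregular excursion or a reversal, then $t_0+t_1\geq n-1$. As $b>\varrho$, we get $\rho(w)>\eta\varrho$. Otherwise $w^n3$ is a single run with word $v^n$, for some $v$ with $\ell(v)=t$. Then \eqref{eq:lower} gives
$$\rho(w)\geq\eta\,r(A_v)^{2/\ell(v)}\geq\eta\varrho.$$
This proves both (ii) and (iii).
\end{proof}

\begin{corollary}\label{cor:dependent}
There is a rational distribution on three variables that are not independent, whose Gibbs sampler has an exact scan.
\end{corollary}

\begin{proof}
Take $k=d=1$ and $A_0=0$. Since $K_{12}\neq0$, we have $\psi\neq0$. So $\pi$ has uniform marginals without being uniform.
\end{proof}

From now on, $M_0$ denotes the value of $M$ in Theorem \ref{thm:main} for $k=2$ and $d=48$.

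\begin{corollary}\label{cor:undec}
No algorithm solves either of the following problems.
\begin{enumerate}[(i)]
\item Given a rational $\pi$ on $\llbracket M_0\rrbracket^3$, decide whether its Gibbs sampler has an exact scan.
\item Given actions of three cyclic groups on a finite set with the uniform distribution, decide whether some product of their Gibbs kernels equals $\Pi$.
\end{enumerate}
In both problems, the length of a shortest exact scan is not bounded by any computable function of the input.
\end{corollary}

\begin{proof}
Part (i) follows from Theorems \ref{thm:BT} and \ref{thm:main}. For (ii), let $D$ be a common denominator of the values of $\pi$. Replace each state $x$ by $D\pi(x)$ copies, and pull back the three partitions. Each new partition is the set of cycles of a permutation. If $U$ is the isometry that pulls back functions, then the new Gibbs kernels are $UG_iU^*$ and the new stationary kernel is $U\Pi U^*$. So the exact scans are unchanged. A computable bound on the length would allow both problems to be solved by exhaustive search.
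\end{proof}

\begin{remark}
In part (ii), the matrices $G_i-\Pi$ are symmetric, rational and idempotent. It is therefore also undecidable whether some product of three given rational orthogonal projections of $\mathbb R^n$ is zero.
\end{remark}

\section{Consequences for tuning the scan}\label{sec:tuning}

\subsection{Computing the optimal rate}
The next result uses the integrality gap of Lemma \ref{lem:rate}(ii), in the way that \citet{TB97} do for general matrices.

\begin{prop}
Consider Gibbs samplers of rational distributions on $\llbracket M_0\rrbracket^3$.
\begin{enumerate}[(i)]
\item No algorithm, given $\pi$ and a rational $\varepsilon>0$, computes $\rho_*$ to within $\varepsilon$.
\item For every $\alpha>0$, no algorithm, given $\pi$, always returns a scan $w$ with $\rho(w)\leq\rho_*^{\alpha}$.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma \ref{lem:rate}(ii), an algorithm as in (i), run with $\varepsilon=1/(3D)$, would decide whether an exact scan exists. For an algorithm as in (ii), an exact scan would exist if and only if the returned scan made $G_w-\Pi$ nilpotent, and this can be checked. Both contradict Corollary \ref{cor:undec}.
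\end{proof}

\subsection{Tuning with a fixed number of updates}
Once the length of the scan is prescribed, the best scan can be found by enumeration. It cannot be found efficiently unless $\mathrm P=\mathrm{NP}$.

\begin{prop}
Given the table of a rational distribution on three variables and an integer $t$ in unary, it is NP-hard to distinguish the case where an exact scan of length $t$ exists from the case where no scan is exact. In particular, it is NP-hard to approximate $\min_{|w|=t}\|G_w-\Pi\|$ within any factor.
\end{prop}

\begin{proof}
We reduce from the subset sum problem, with positive integers $a_1,\dots,a_n$ and target $s$. Let $B=1+s+n\sum_ia_i$, and put
$$c_{i,e}=ea_i+B^i+B^{n+1}\quad(i\in\llbracket n\rrbracket,\ e\in\{0,1\}),\qquad c=s+\sum_{i=1}^nB^i+nB^{n+1}.$$
A sum of numbers $c_{i,e}$, with repetitions allowed, that equals $c$ has at most $n$ terms. It therefore involves no carries in base $B$, and so it uses each $i$ exactly once. Hence such a sum exists if and only if the subset sum instance is solvable.

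Let $\mathcal A$ consist of $C$ and the $2n$ matrices $U(c_{i,e})$, where
$$U(x)=\begin{pmatrix}1&x\\0&1\end{pmatrix},\qquad C=\begin{pmatrix}-c&0\\1&0\end{pmatrix}.$$
We have $U(x)U(x')=U(x+x')$ and $CU(x)C=(x-c)C$. Thus $\mathcal A$ is mortal if and only if the instance is solvable, and in that case a product of $n+2$ factors vanishes. Apply Theorem \ref{thm:main} with $t=(n+2)(4n+3)+t_\star$.
\end{proof}

\subsection{Aperiodic scans}
Theorem \ref{thm:main} also turns examples from the theory of the lower spectral radius into Gibbs samplers. The two families of matrices below are of standard types; see \citet{Jun09} and \citet{BM15}.

\begin{prop}
\begin{enumerate}[(i)]
\item There is a rational distribution on three variables for which an infinite aperiodic scan has a strictly smaller rate than every periodic scan.
\item There is a distribution on three variables for which $\rho(w)>0$ for every $w$, while some infinite scan satisfies $\|G_{w_1\cdots w_t}-\Pi\|^{1/t}\to0$.
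\end{enumerate}
\end{prop}

\begin{proof}
For (i), take $A_0=\diag(2,1/2)$ and $A_1=\diag(1/3,3)$. If $v$ has $i$ zeros and $j$ ones, then $r(A_v)=\exp|i\log2-j\log3|$. This exceeds $1$ but can be arbitrarily close to $1$. So $\varrho(\mathcal A)=1$, and the infimum is not attained. Apply Theorem \ref{thm:main}(iii) and Lemma \ref{lem:rate}(i).

For (ii), take $A_0=\diag(1,0)$ and let $A_1$ be the rotation by $\theta$, so that $A_0A_1^jA_0=\cos(j\theta)A_0$. By Baire's theorem, we can choose $\theta$ with $\cos(j\theta)\neq0$ for all $j$ and $|\cos(j\theta)|<j^{-j}$ for infinitely many $j$. Then $\mathcal A$ is not mortal and $\varrho(\mathcal A)=0$. Apply Theorem \ref{thm:main}(i) and (ii), and Lemma \ref{lem:rate}(i).
\end{proof}

\subsection{Mixing time of the random scan for replicated targets}
Exact scans also matter when no tuning is attempted. Given $\pi$ on $\mathcal X_1\times\mathcal X_2\times\mathcal X_3$, regard $\pi^{\otimes N}$ as a distribution on three variables, with values in $\mathcal X_1^N$, $\mathcal X_2^N$ and $\mathcal X_3^N$. Its random-scan Gibbs sampler is
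$$P_N=\tfrac13\big(G_1^{\otimes N}+G_2^{\otimes N}+G_3^{\otimes N}\big).$$
Let $t_{\rm mix}(P_N)$ be the first time at which the total variation distance to stationarity is at most $1/4$ from every initial state.

\begin{prop}\label{prop:replica}
Let $\pi$ be rational. If its Gibbs sampler has an exact scan, then $t_{\rm mix}(P_N)$ is bounded in $N$. Otherwise $t_{\rm mix}(P_N)=\Theta(\log N)$. No algorithm decides which case holds for a given $\pi$ on $\llbracket M_0\rrbracket^3$.

For the target of Corollary \ref{cor:dependent}, the random scan mixes in $O(1)$ updates, whereas every systematic scan needs $\Omega(\log N)$ updates.
\end{prop}

\begin{proof}
The kernel $P_N^t$ is the average of $G_w^{\otimes N}$ over the words $w$ of length $t$. Suppose that an exact scan of length $l$ exists. Splitting $w$ into blocks of length $l$ shows that the distance at time $t$ is at most $(1-3^{-l})^{\lfloor t/l\rfloor}$, for every $N$.

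In general, $G_{123}\geq\varepsilon\Pi$ entrywise for some $\varepsilon>0$. Each block $123$ therefore multiplies the distance for one replica by at most $1-\varepsilon$. So the distance for $P_N$ is at most $N(1-\varepsilon/27)^{\lfloor t/3\rfloor}$, and $t_{\rm mix}(P_N)=O(\log N)$.

For the lower bound, let $n=|\mathcal X|$ and start at least $N'=\lfloor N/n\rfloor\geq1$ replicas from each state. Let $\widehat p(x,y)$ be the fraction of the replicas started at $x$ that are at $y$. With $D$ as in Lemma \ref{lem:rate}, consider the event
$$\mathcal E=\big\{|\widehat p(x,y)-\pi(y)|<\tfrac12D^{-t}\ \text{ for all }x,y\big\}.$$
By Chebyshev's inequality, $\pi^{\otimes N}(\mathcal E)\geq1-n^2D^{2t}/N'$. After any non-exact scan of length $t$, the probability of $\mathcal E$ is at most $D^{2t}/N'$, by Lemma \ref{lem:rate}(ii) and the same inequality. Any mixture of such scans is thus at distance at least $1-(n^2+1)D^{2t}/N'$ from stationarity. This gives the bound $\Omega(\log N)$ for the random scan when no scan is exact. By Proposition \ref{prop:systematic}, it also applies to systematic scans whenever the three variables are not independent. Undecidability follows from Corollary \ref{cor:undec}.
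\end{proof}

\begin{remark}
Our targets are close to uniform, and the constant $m$ of Lemma \ref{lem:gadget} is extremely large. The results concern exactness, asymptotic rates, relative error and replicated targets. They do not say that these samplers are slow at a fixed accuracy in $\ell^2(\pi)$. We do not know whether exact sampling remains undecidable when every orbit has at most two points.
\end{remark}

\end{document}
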